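# A Short Proof of a Corrected Viscosity Theorem for Split Variational-like Inequalities and Fixed Points of Strict Pseudo-Contractions

Claude

*Autonomous unpublished manuscript*

## Abstract

AlNemer, Farid and Ali stated a strong convergence theorem for a viscosity method in Hilbert spaces. The method seeks a common solution of a split variational-like inequality, a variational inequality, and fixed point problems for a nonexpansive mapping and finitely many strict pseudo-contractions. Examples on the real line show that the theorem is false as printed. We give a short proof of its full conclusion under two further hypotheses, both implied by what the original argument uses. The first is that the resolvents are everywhere defined and firmly nonexpansive, which we prove for monotone data. The second is that the viscosity parameter is asymptotically small relative to the other control parameters. The proof needs no preliminary bound on the iterates, no lemma on scalar recursions and no division into cases.

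**Keywords:** split variational-like inequality; strict pseudo-contraction; inverse strongly monotone mapping; fixed point problem; viscosity method

**MSC:** 47H05; 47H09; 47J20; 47J25

## 1. Introduction

Throughout, $D_1$ and $D_2$ are nonempty closed convex subsets of real Hilbert spaces $X_1$ and $X_2$, and $A:X_1\to X_2$ is a bounded linear operator. We write $\operatorname{Fix}(T)$ for the fixed point set of a mapping $T$. Given $B_j:D_j^3\to\mathbb R$ and $\psi_j:D_j^2\to\mathbb R$, put
$$\Theta_j(x,y)=B_j(y,x;x)+\psi_j(y,x)-\psi_j(x,x),\qquad j=1,2.$$
The split generalized general variational-like inequality problem (SGGVLIP) asks for $x\in D_1$ such that
$$\Theta_1(x,y)\ge0\quad\forall y\in D_1,\tag{1}$$
$$Ax\in D_2\quad\text{and}\quad\Theta_2(Ax,y)\ge0\quad\forall y\in D_2.\tag{2}$$

For $\Theta_1=\Theta_2=0$ this is the split feasibility problem of Censor and Elfving [1]. Problem (1) alone was studied by Kazmi and Ali [2] and has the form of the equilibrium problem of Blum and Oettli [3]. A special case is the variational inequality problem (VIP) of Hartman and Stampacchia [4] for $f:D_1\to X_1$: find $x\in D_1$ with
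$$\langle fx,y-x\rangle\ge0\quad\forall y\in D_1.\tag{3}$$
The solution sets are written $\operatorname{Sol}(\mathrm{SGGVLIP})$ and $\operatorname{Sol}(\mathrm{VIP})$.

In 2000, Moudafi [5] introduced the viscosity method, in which a contraction selects the limit of a fixed point iteration. In 2025, AlNemer, Farid and Ali [6, Theorem 1] applied it to (1)–(3) together with fixed point problems. Their argument establishes boundedness and a chain of asymptotic estimates. It then identifies weak limits through Opial's condition, a Minty-type argument and a maximal monotone extension. It ends with Xu's recursion lemma [7] and Maingé's division into two cases [8].

Shorter routes to results of this kind are known. Saejung and Yotkaew [9] placed the two cases inside a lemma on real sequences, and Aoyama and Kohsaka [10] proved a general viscosity theorem for sequences of quasi-nonexpansive mappings. The closest and shortest argument known to us is that of Sulaver [11], from 2026, for a different split scheme. It uses a boundedness lemma, a scalar recursion lemma and a closure lemma for equilibria, and it takes demiclosedness of the fixed point constraints as a hypothesis.

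Theorem 1 of [6] cannot be proved verbatim, because it is false (Section 3.1). Its hypotheses allow control parameters to vanish too quickly, and they do not make the resolvents nonexpansive. We add one hypothesis for each defect and prove the same conclusion for the same iteration. Neither addition can be omitted, and neither asks for more than the proof in [6] already uses (Remark 1).

The proof is simpler than the approaches of [6] and [11] in three respects.

1. We examine only the steps at which the squared error fails to fall by a fixed multiple of the viscosity parameter. On those steps a single inequality, (20), gives boundedness, small residuals and the final error bound. This removes the boundedness induction, the recursion lemma and the two cases.
2. One lemma with a one-line proof passes to the weak limit in all five kinds of constraint.
3. The same passage to the limit, applied to a constant sequence, shows that the common solution set is closed and convex. The individual solution sets need not be studied.

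Several ingredients come from earlier work. The first device modifies Maingé's use of the last step at which the error increases [8]. The third adapts the usual half-space proof that a quasi-nonexpansive mapping has a closed convex fixed point set (see [12]). The one-step estimates are of a standard kind. Ratio conditions like (vii) below, inequality (19), and the use of the term $\langle fp,\cdot-p\rangle$ to handle (3) all appear in [11].

## 2. Preliminaries

Let $D$ be a nonempty closed convex subset of a real Hilbert space $X$. The symbols $\to$ and $\rightharpoonup$ stand for norm and weak convergence. The metric projection $P_D$ is nonexpansive, and
$$\langle z-P_Dz,\,y-P_Dz\rangle\le0\qquad(z\in X,\ y\in D).\tag{4}$$
We use the identities
$$\|x-p\|^2-\|y-p\|^2=\|x-y\|^2+2\langle x-y,y-p\rangle\tag{5}$$
and, for $t_k\ge0$ with $\sum_kt_k=1$,
$$\Big\|\sum_kt_ky_k\Big\|^2=\sum_kt_k\|y_k\|^2-\sum_{k<l}t_kt_l\|y_k-y_l\|^2.\tag{6}$$

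A mapping $E:D\to X$ is *$\beta$-inverse strongly monotone*, where $\beta>0$, if
$$\beta\|Ex-Ey\|^2\le\langle Ex-Ey,x-y\rangle\qquad(x,y\in D).\tag{7}$$
It is *firmly nonexpansive* if this holds with $\beta=1$, and then $I-E$ is firmly nonexpansive too. A mapping $S:D\to X$ is an *$\varepsilon$-strict pseudo-contraction*, where $0\le\varepsilon<1$, if
$$\|Sx-Sy\|^2\le\|x-y\|^2+\varepsilon\|(I-S)x-(I-S)y\|^2\qquad(x,y\in D).$$
Expanding the left side shows that this is (7) for $E=I-S$ and $\beta=(1-\varepsilon)/2$. Nonexpansive mappings are the case $\varepsilon=0$.

The first lemma is a well-known form of Browder's demiclosedness principle (see [12]).

**Lemma 1.** *Let $E:D\to X$ be inverse strongly monotone. If $y_n\in D$, $y_n\rightharpoonup y$ and $Ey_n\to w$, then $y\in D$ and $Ey=w$.*

**Proof.** The set $D$ is weakly closed, and $\beta\|Ey_n-Ey\|^2\le\langle Ey_n-Ey,y_n-y\rangle\to0$, since the first factor converges in norm and the second is weakly null. $\square$

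The standing conditions of [6] on $B:D^3\to\mathbb R$ and $\psi:D^2\to\mathbb R$ are as follows.

**Assumption 1.** For all $x,y,z\in D$:

- (a) $B(x,y;z)=-B(y,x;z)$, and in particular $B(x,x;z)=0$;
- (b) $B(\cdot,x;z)$ is convex and lower semicontinuous, and $B(y,x;\cdot)$ is continuous along segments;
- (c) $B(y,x;y)-B(y,x;x)\ge\alpha(x,y)$, for a function $\alpha$ with $\alpha(x,x+t(y-x))/t\to0$ as $t\downarrow0$;
- (d) $\psi$ is weakly continuous, $\psi(\cdot,y)$ is convex, and $\psi(x,y)+\psi(y,x)\le\psi(x,x)+\psi(y,y)$.

Put $\Theta(x,y)=B(y,x;x)+\psi(y,x)-\psi(x,x)$. This bifunction is *monotone* if
$$\Theta(x,y)+\Theta(y,x)\le0\qquad(x,y\in D).\tag{8}$$
By (a), (c) and (d), the left side of (8) is at most $-\alpha(x,y)$, and by symmetry it is also at most $-\alpha(y,x)$. So (8) holds whenever $\alpha(x,y)+\alpha(y,x)\ge0$ on $D^2$.

For $r>0$ and $z\in X$, the *resolvent* is
$$F_rz=\{u\in D:\ r\Theta(u,y)\ge\langle z-u,y-u\rangle\ \ \forall y\in D\}.\tag{9}$$
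The placement of the arguments of $\psi$ varies in [6]. We follow its formula (60), which agrees with problem (1). Directly from (9),
$$u\in F_ru\iff u\in D\text{ and }\Theta(u,\cdot)\ge0,\qquad\quad u\in F_rz\iff u\in F_1\Big(u+\frac{z-u}{r}\Big).\tag{10}$$

Call $(B,\psi)$ *regular* if, for each $r>0$, $F_r$ is a single-valued firmly nonexpansive mapping defined on all of $X$. Lemma 3 of [6] asserts that Assumption 1 implies regularity, but Example 2 refutes this. The implication does hold for monotone $\Theta$, by the classical method of Fan [13] and Minty [14]; compare [2,3,15]. We include the proof, which uses the following result.

*Fan's lemma* [13, Lemma 1]. Let $Y$ be a nonempty subset of a Hausdorff topological vector space, and let $K_y$ ($y\in Y$) be closed sets, at least one of them compact. If $\operatorname{conv}\{y_1,\dots,y_m\}\subset\bigcup_kK_{y_k}$ for every finite subset $\{y_1,\dots,y_m\}$ of $Y$, then $\bigcap_{y\in Y}K_y\ne\emptyset$.

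**Lemma 2.** *If Assumption 1 and (8) hold, then $(B,\psi)$ is regular.*

**Proof.** Fix $r$ and $z$. For $y\in D$ let
$$K_y=\{u\in D:\ r\Theta(y,u)+\langle u-z,u-y\rangle\le0\}.$$
The function $\Theta(y,\cdot)$ is convex and lower semicontinuous, so it has a continuous affine minorant. Hence $K_y$ is closed, convex and bounded, and therefore weakly compact. For a convex combination $u=\sum_kt_ky_k$ of points of $D$, convexity and (8) give
$$\sum_kt_k\big[r\Theta(y_k,u)+\langle u-z,u-y_k\rangle\big]\le r\sum_{k,l}t_kt_l\Theta(y_k,y_l)\le0,$$
so $u$ lies in some $K_{y_k}$. By Fan's lemma in the weak topology, there is $u\in\bigcap_yK_y$.

Let $y\in D$ and $y_t=u+t(y-u)$ with $0<t\le1$. From $u\in K_{y_t}$, condition (a), and convexity of $B$ and $\psi$ in their first arguments,
$$\begin{aligned}\frac tr\langle z-u,y-u\rangle\le-\Theta(y_t,u)&=B(y_t,u;y_t)+\psi(y_t,y_t)-\psi(u,y_t)\\&\le t\big[B(y,u;y_t)+\psi(y,y_t)-\psi(u,y_t)\big].\end{aligned}$$
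Dividing by $t$ and letting $t\downarrow0$ gives $u\in F_rz$.

Finally, let $u\in F_rz$ and $u'\in F_rz'$. Test the inequality for each point at the other, add, and use (8). The result is $\|u-u'\|^2\le\langle z-z',u-u'\rangle$, which gives both single-valuedness and firm nonexpansiveness. $\square$

## 3. Main Outcome

Write $F^{(j)}_r$ for the resolvent of $(B_j,\psi_j)$. The iteration and conditions (i)–(vi) below are those of [6, Theorem 1]. The two additions are monotonicity (or regularity) and condition (vii).

**Theorem 1.** *For $j=1,2$, let $(B_j,\psi_j)$ satisfy Assumption 1 and (8) or, more generally, be regular. Let $f:D_1\to X_1$ be $\sigma$-inverse strongly monotone, $g:D_1\to D_1$ a contraction with constant $\vartheta\in[0,1)$, $T:D_1\to X_1$ nonexpansive, and $S_i:D_1\to X_1$ an $\varepsilon_i$-strict pseudo-contraction for $1\le i\le N$. Suppose that*
$$\Gamma=\bigcap_{i=1}^N\operatorname{Fix}(S_i)\cap\operatorname{Fix}(T)\cap\operatorname{Sol}(\mathrm{SGGVLIP})\cap\operatorname{Sol}(\mathrm{VIP})\ne\emptyset.$$
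*Let $r_n>0$ and $\varphi_i^{(n)}>0$, with $\sum_i\varphi_i^{(n)}=1$. Starting from $x_0\in D_1$, compute*
$$\begin{cases}v_n=F^{(2)}_{r_n}Ax_n,\qquad z_n=x_n+\lambda A^*(v_n-Ax_n),\qquad u_n=F^{(1)}_{r_n}z_n,\\ d_n=P_{D_1}(u_n-\alpha_nfu_n),\\ s_n=\sigma_nx_n+\gamma_nTd_n+\mu_n\sum_{i=1}^N\varphi_i^{(n)}S_ix_n,\end{cases}\tag{11}$$
$$x_{n+1}=\eta_ng(x_n)+(1-\eta_n)P_{D_1}s_n.\tag{12}$$
*Assume that:*

- (i) $\eta_n,\sigma_n,\gamma_n,\mu_n\in(0,1)$ *and* $\sigma_n+\gamma_n+\mu_n=1$;
- (ii) $\eta_n\to0$ *and* $\sum_n\eta_n=\infty$;
- (iii) $\sum_n\sum_i|\varphi_i^{(n+1)}-\varphi_i^{(n)}|<\infty$;
- (iv) $0\le\varepsilon_i\le\sigma_n\le c<1$ *and* $\sigma_n\to c$;
- (v) $\lambda\in(0,1/L)$, *where $L=\|A\|^2$ is the spectral radius of $A^*A$*;
- (vi) $\alpha_n\in(0,2\sigma)$;
- (vii) $\eta_n/\omega_n\to0$, *where*
$$\omega_n=\gamma_n\min\big\{r_n^2,\ \alpha_n(2\sigma-\alpha_n),\ \sigma_n,\ \mu_n\varphi_1^{(n)},\dots,\mu_n\varphi_N^{(n)}\big\}.$$

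*Then $\Gamma$ is closed and convex, and $\{x_n\}$ converges strongly to the unique point $p$ with $p=P_\Gamma g(p)$.*

**Proof.** By Lemma 2, both pairs are regular. Steps 1 and 2 do not use (12). They apply to any sequence $\{x_n\}$ in $D_1$, with the other sequences defined by (11), and to any $p\in\Gamma$. Put
$$\Delta_n=\|x_n-p\|^2-\|s_n-p\|^2,\qquad h_n=fu_n-fp.$$

**Step 1. A lower bound for $\Delta_n$.** The mapping $I-F^{(2)}_{r_n}$ is firmly nonexpansive and vanishes at $Ap$, so $\langle Ax_n-v_n,Ax_n-Ap\rangle\ge\|Ax_n-v_n\|^2$. Expanding $\|z_n-p\|^2$ gives
$$\|x_n-p\|^2-\|z_n-p\|^2\ge\lambda(2-\lambda L)\|Ax_n-v_n\|^2.\tag{13}$$
The mapping $F^{(1)}_{r_n}$ is firmly nonexpansive and fixes $p$, so $\langle z_n-u_n,u_n-p\rangle\ge0$. By (5),
$$\|z_n-p\|^2-\|u_n-p\|^2\ge\|z_n-u_n\|^2.\tag{14}$$
By (4), and then (7) for $f$,
$$\langle u_n-d_n,d_n-p\rangle\ge\alpha_n\langle fu_n,d_n-p\rangle\ge\alpha_n\big[\langle fp,d_n-p\rangle+\sigma\|h_n\|^2-\langle h_n,u_n-d_n\rangle\big].$$
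Insert this in (5) and complete the square:
$$\|u_n-p\|^2-\|d_n-p\|^2\ge\|u_n-d_n-\alpha_nh_n\|^2+\alpha_n(2\sigma-\alpha_n)\|h_n\|^2+2\alpha_n\langle fp,d_n-p\rangle.\tag{15}$$

Now apply (6) to $s_n-p$, using $\|Td_n-p\|\le\|d_n-p\|$ and $\|S_ix_n-p\|^2\le\|x_n-p\|^2+\varepsilon_i\|x_n-S_ix_n\|^2$. The term $\|x_n-S_ix_n\|^2$ receives the coefficient $\mu_n\varphi_i^{(n)}(\varepsilon_i-\sigma_n)\le0$. Discard these terms and the nonpositive terms in $\|S_ix_n-S_lx_n\|^2$ to obtain
$$\frac{\Delta_n}{\gamma_n}\ge\|x_n-p\|^2-\|d_n-p\|^2+\sigma_n\|x_n-Td_n\|^2+\mu_n\sum_i\varphi_i^{(n)}\|Td_n-S_ix_n\|^2.\tag{16}$$
Combining (13)–(16) gives
$$\begin{aligned}\frac{\Delta_n}{\gamma_n}\ge{}&\lambda(2-\lambda L)\|Ax_n-v_n\|^2+\|z_n-u_n\|^2+\|u_n-d_n-\alpha_nh_n\|^2\\&+\alpha_n(2\sigma-\alpha_n)\|h_n\|^2+2\alpha_n\langle fp,d_n-p\rangle\\&+\sigma_n\|x_n-Td_n\|^2+\mu_n\sum_i\varphi_i^{(n)}\|Td_n-S_ix_n\|^2.\end{aligned}\tag{17}$$
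Every term on the right is nonnegative, the fifth because $p$ solves (3). In particular, $\Delta_n\ge0$.

**Step 2. If $x_n\rightharpoonup x$ and $\Delta_n/\omega_n\to0$ along a subsequence, then $x\in\Gamma$ and $s_n-x_n\to0$ along it.** Put $w_n=(z_n-u_n)/r_n$ and $w_n'=(Ax_n-v_n)/r_n$. Divide (17) by $\omega_n/\gamma_n$. This number is at most each entry of the minimum in (vii), and hence also at most $1$ and at most $2\sigma\alpha_n$. Along the subsequence, all of
$$Ax_n-v_n,\quad w_n',\quad z_n-u_n,\quad w_n,\quad u_n-d_n-\alpha_nh_n,\quad h_n,\quad\langle fp,d_n-p\rangle,\quad x_n-Td_n,\quad Td_n-S_ix_n$$
therefore tend to zero. So $v_n\rightharpoonup Ax$, and each of $z_n$, $u_n$, $d_n$, $Td_n$, $S_ix_n$, $s_n$ differs from $x_n$ by a sequence tending to zero in norm.

Apply Lemma 1 to each row of the following table. The first two rows use (10).

| $E$ | $y_n$ | $Ey_n$ | Conclusion |
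|---|---|---|---|
| $I-F_1^{(1)}$ | $u_n+w_n$ | $w_n\to0$ | $x$ satisfies (1) |
| $I-F_1^{(2)}$ | $v_n+w_n'$ | $w_n'\to0$ | $x$ satisfies (2) |
| $I-T$ | $d_n$ | $d_n-Td_n\to0$ | $Tx=x$ |
| $I-S_i$ | $x_n$ | $x_n-S_ix_n\to0$ | $S_ix=x$ |
| $f$ | $u_n$ | $fp+h_n\to fp$ | $fx=fp$ |

Moreover, $\langle fp,x-p\rangle=\lim\langle fp,d_n-p\rangle=0$. Hence $\langle fx,y-x\rangle=\langle fp,y-p\rangle\ge0$ for all $y\in D_1$, and $x\in\Gamma$.

**Step 3. $\Gamma$ is closed and convex.** Let $x$ lie in the closed convex hull of $\Gamma$, and take $x_n=x$ for all $n$ in (11). The set $\{q:\|s_n-q\|^2\le\|x-q\|^2\}$ is closed and convex, because the inequality is affine in $q$. It contains $\Gamma$ by Step 1, so it contains $x$. Thus $s_n=x$ and $\Delta_n=0$, and Step 2 gives $x\in\Gamma$.

It follows that $P_\Gamma g$ is a well-defined contraction of $D_1$. From now on, $p$ is its unique fixed point and $e=g(p)-p$. By (4),
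$$\langle e,x-p\rangle\le0\qquad(x\in\Gamma).\tag{18}$$

**Step 4. Convergence.** Let $\{x_n\}$ be generated by (11) and (12). Put $a_n=\|x_n-p\|^2$ and $\kappa=1-\vartheta^2$. We have
$$x_{n+1}-p-\eta_ne=\eta_n\big(g(x_n)-g(p)\big)+(1-\eta_n)(P_{D_1}s_n-p).$$
Take squared norms, drop $\eta_n^2\|e\|^2$ on the left, and use convexity on the right:
$$a_{n+1}-2\eta_n\langle e,x_{n+1}-p\rangle\le(1-\kappa\eta_n)a_n-(1-\eta_n)\Delta_n.\tag{19}$$

Fix $\delta>0$ and let
$$J=\{n:\ a_{n+1}>a_n-\delta\eta_n\}.$$
This set is infinite, since $a_n\ge0$ and $\sum_n\eta_n=\infty$. For $n\in J$ we have $(1-\kappa\eta_n)a_n\le(1-\kappa\eta_n)a_{n+1}+\delta\eta_n$, so (19) yields
$$\kappa a_{n+1}+(1-\eta_n)\frac{\Delta_n}{\eta_n}\le\delta+2\langle e,x_{n+1}-p\rangle\qquad(n\in J).\tag{20}$$
The right side is at most $\delta+2\|e\|\sqrt{a_{n+1}}$. Hence $a_{n+1}$ is bounded on $J$, and so are $\Delta_n/\eta_n$ and $a_n<a_{n+1}+\delta$. By (vii), $\Delta_n/\omega_n\to0$ along $J$.

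Every subsequence of $J$ has a further subsequence along which $x_n\rightharpoonup x$ for some $x$. Step 2 gives $x\in\Gamma$ and, along that subsequence,
$$\|x_{n+1}-x_n\|\le\eta_n\|g(x_n)-x_n\|+\|s_n-x_n\|\to0.$$
Thus $\langle e,x_{n+1}-p\rangle\to\langle e,x-p\rangle\le0$ along it, by (18). It follows from (20) that $\limsup_{n\in J}a_{n+1}\le\delta/\kappa$.

The error decreases at every step outside $J$. So for $m>\min J$ we have $a_m\le a_{n+1}$, where $n$ is the largest element of $J$ below $m$, and this $n$ tends to infinity with $m$. Therefore $\limsup_ma_m\le\delta/\kappa$. Since $\delta$ was arbitrary, $x_n\to p$. $\square$

**Remark 1.** Condition (vii) follows from (i), (ii) and (iv) whenever
$$\gamma_n,\qquad\mu_n,\qquad\alpha_n(2\sigma-\alpha_n),\qquad r_n,\qquad\varphi_1^{(n)},\dots,\varphi_N^{(n)}$$
are bounded away from zero. The proof in [6] uses each of these bounds without stating it. The first two are needed for its formula (32), the third for (56), and the fourth for the limit in (61). The last are needed when its Lemma 6 is applied to the limiting weights. That proof also uses regularity, through its Lemma 3. Theorem 1 therefore contains the theorem of [6] with these tacit assumptions made explicit, and it also allows the parameters to tend slowly to zero.

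**Remark 2.** The proof does not use (iii). From (iv) it uses only $\varepsilon_i\le\sigma_n$, with equality allowed, and from (v) only $0<\lambda<2/L$. It covers every $\vartheta<1$, whereas the factor $1-2\vartheta$ in formula (31) of [6] requires $\vartheta<1/2$.

### 3.1. Examples

The following examples satisfy every printed hypothesis of [6, Theorem 1] and violate its conclusion. Take $X_j=D_j=\mathbb R$, $A=I$, $g\equiv1$, $x_0=1$, $N=2$, $B_2=\psi_1=\psi_2=0$, and
$$B_1(y,x;z)=bz(y-x),\qquad f=aI,\qquad T=\tau I,\qquad S_1=\nu I,\qquad S_2=I,$$
where $a\in\{0,1\}$ and $|\tau|,|\nu|\le1$. Assumption 1 holds for $(B_1,\psi_1)$ with $\alpha(x,y)=b(y-x)^2$, and we may take $\sigma=1$ and $\varepsilon_i=0$. Let
$$\lambda=\sigma_n=\tfrac12,\qquad\eta_n=\tfrac1{n+2},\qquad\mu_n=\tfrac12-\gamma_n,\qquad\varphi_2^{(n)}=1-\varphi_1^{(n)}.$$
Then $F_r^{(2)}=I$, and $F_r^{(1)}z=z/(1+br)$ when $1+br\ne0$. The iteration becomes
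$$x_{n+1}=\eta_n+(1-\eta_n)m_nx_n,\qquad 1-m_n=\gamma_n\Big(1-\frac{\tau(1-a\alpha_n)}{1+br_n}\Big)+\mu_n\varphi_1^{(n)}(1-\nu).$$
Unless stated otherwise, $a=b=0$, $\tau=\nu=1$, $\gamma_n=\frac14$, $\varphi_1^{(n)}=\frac12$ and $r_n=\alpha_n=1$.

**Example 1** (condition (vii) cannot be omitted). Put $t_n=2^{-n-2}$ and make the changes in any one row below.

| Quantity tending to zero | Changes | $1-m_n$ |
|---|---|---|
| $\gamma_n$ | $\tau=0$, $\gamma_n=t_n$ | $t_n$ |
| $\mu_n$ | $\nu=0$, $\gamma_n=\frac12-t_n$ | $t_n/2$ |
| $\varphi_1^{(n)}$ | $\nu=0$, $\varphi_1^{(n)}=t_n$ | $t_n/4$ |
| $r_n$ | $b=1$, $r_n=t_n$ | $t_n/(4+4t_n)$ |
| $\alpha_n$ | $a=1$, $\alpha_n=t_n$ | $t_n/4$ |
| $2\sigma-\alpha_n$ | $a=1$, $\tau=-1$, $\alpha_n=2-t_n$ | $t_n/4$ |

In each row, (8) and (i)–(vi) hold and $\Gamma=\{0\}$. Since $1-t_n\le m_n\le1$, induction gives $x_n\in[0,1]$ and $x_{n+1}\ge m_nx_n\ge x_n-t_n$. Hence $x_n\ge1-\sum_{k\ge0}t_k=\frac12$ for all $n$, and the iterates stay away from $\Gamma$. So each quantity listed in Remark 1 needs some restriction.

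**Example 2** (Assumption 1 is not enough). Change only $b$, to $-\frac12$. Then (i)–(vii) hold and $\Gamma=\{0\}$. However, $F_1^{(1)}=2I$ is not nonexpansive, $m_n=\frac54$, and $x_n\ge1$ for all $n$.

## 4. Conclusions

The convergence theorem of [6] fails under its printed hypotheses. It holds once the resolvents are everywhere defined and firmly nonexpansive, as they are for monotone data satisfying Assumption 1, and the parameters satisfy (vii). The convergence proof then consists of the descent estimate (17), Lemma 1, and inequality (20) on the steps where the error falls too little. Condition (vii) is sufficient and cannot be deleted, but we do not claim that it is necessary.
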